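\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\proof}{\noindent\textbf{Proof}~~}
\newcommand{\qed}{\hfill$\Box$\medbreak}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\begin{center}
{\LARGE\bf Sparse and Low-Rank Spiked Covariance Estimation:\\[4pt] Minimax Rates up to Logarithmic Factors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines how much a rank constraint helps in estimating a sparse covariance matrix. We observe $n$ Gaussian vectors in $\mathbb{R}^p$ with covariance $I+A$. The matrix $A$ has bounded spectrum, rank at most $r$, and rows in a weak $\ell_q$ ball of radius $R\ge1$, where $0\le q<1$. Put $\psi=\max\{\log p,\min(\sqrt{r\log p},Rn^{q/2})\}$. We prove that the minimax squared spectral risk is $\{R(\psi/n)^{1-q}\}^{2/(2-q)}$ up to a factor of order $\log(er)$, provided that this rate is at most one and that $p$ is large and polynomially larger than $n$. For fixed $R$ the same holds when $A$ must be positive semidefinite. In that case, apart from logarithms, low rank replaces the classical rate $n^{-(1-q)}$ by $(r/n^2)^{(1-q)/(2-q)}$ as long as $r\le n^q$. If $p$ is also polynomially larger than $nr$, the same estimator is optimal up to a constant in the Frobenius norm, and up to $\log^4p$ in every squared unitarily invariant norm. The estimator is itself sparse and low-rank, but it requires an exhaustive search.
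\end{abstract}

\section{Introduction}\label{sec1}

The sample covariance matrix is inconsistent when the dimension $p$ exceeds the sample size $n$, and the usual remedy is to assume that the population matrix is sparse. Bickel and Levina \cite{BL} analysed thresholding when every row lies in an $\ell_q$ ball of radius $R$, $0\le q<1$. Cai and Zhou \cite{CZ} proved, for $p$ polynomially larger than $n$ and $R$ not too large, that the resulting squared spectral risk
\begin{equation}\label{cz}
R^2\left(\frac{\log p}{n}\right)^{1-q}
\end{equation}
is minimax optimal.

Many covariance matrices are also driven by a few factors, and one expects the two structures together to give a faster rate. Richard, Savalle and Vayatis \cite{RSV} proposed adding a nuclear norm penalty to the $\ell_1$ penalty. Zhou, Xiu, Luo and Kong \cite{ZXLK} used this estimator with the aim of improving the optimal sparse rate. For a matrix of rank $r$ with $s$ nonzero entries they stated a Frobenius bound $\sqrt{(s\log r)/n}$, under a condition tying $\log p$ to $\log r$. On the other hand, Oymak et al. \cite{O} showed that in linear recovery problems a combination of norms does no better, in order, than the best single norm. Neither result says what the best estimator can gain from low rank.

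Sharp answers are available when sparsity is placed on the eigenvectors. If all the spiked eigenvectors share a support of size $k$, Cai, Ma and Wu \cite{CMW} obtained the squared spectral rate $k\log(ep/k)/n$ for spikes of order one. Related results on eigenvectors and subspaces are in \cite{BJNP,Ma,VL}, and Ma and Wu \cite{MW} treated all unitarily invariant norms under submatrix sparsity. Sparse rows are a different assumption, because each row has its own support. For instance, a matrix of rank $r$ with $R$ nonzero entries per row may involve $rR$ variables. The known upper bounds for this case are $R^2(\log p)/n$ and $rR(\log p)/n$, while the rank-one lower bound is $R(\log p)/n$.

We study the sparse class of \cite{BL,CZ} under a rank constraint. The covariance is $\Sigma_0=I+A$, where $A$ has bounded spectrum, rank at most $r$ and sparse rows. The identity represents noise. Without it the data lie in an $r$-dimensional subspace, and the risk of the sample covariance matrix is already free of $p$. We treat spikes of either sign, as in \cite{BS}, and also the factor model $A\succeq0$. Define
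\begin{equation}\label{rho}
\rho(x)=\Big\{R\Big(\frac xn\Big)^{1-q}\Big\}^{\frac{2}{2-q}},\qquad
\psi_r=\max\Big\{\log p,\ \min\big(\sqrt{r\log p},\ Rn^{q/2}\big)\Big\}.
\end{equation}

The paper makes two contributions. The first is the spectral rate for every rank:
\begin{equation}\label{main}
c\,\rho(\psi_r)\ \le\ \inf_{\hat\Sigma}\sup_{A}\ \E\|\hat\Sigma-\Sigma_0\|^2\ \le\ C\rho(\psi_r)\log^{1-q}(er).
\end{equation}
The logarithmic factor can be dropped when $r\le\log p$. The lower bound assumes that $\rho(\psi_r)\le1$ and that $p$ is large and polynomially larger than $n$. It remains valid for $A\succeq0$ when $R$ is fixed, and more generally under Assumption \ref{psd}.

Thus low rank can change the power of $n$. For $q=1/2$ and fixed $R$, the rate $n^{-1/2}$ in (\ref{cz}) becomes $r^{1/3}n^{-2/3}$ for $r\le\sqrt n$, ignoring logarithms. For $q=0$ and signed spikes it becomes $R\sqrt r/n$ for $r\le R^2$. No assumption is made on eigenvectors, eigenvalue gaps or the size of the smallest spike.

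The second contribution is that one estimator serves for all unitarily invariant norms. Under the same conditions, with $p$ polynomially larger than $nr$, we find the minimax risk in each of them up to $\log^4p$. In the Frobenius norm we find its exact order, $r\rho(\log p)$.

Our estimator is a minimum distance estimator in the tradition of Le Cam and Birg\'e \cite{B}. Its analysis has two steps: an entropy bound controls the Frobenius error on every principal submatrix, and a peeling argument converts this into a spectral bound. The entropy bound is a stable version of the observation, used in \cite{GRW}, that a sparse low-rank matrix is determined by a few sparse rows and columns. A Frobenius statistic and a scan over submatrices were combined for a testing problem in \cite{CW}. The lower bound takes from \cite{CZ} the idea of random sparse rows whose sums are aligned, and uses the second moment calculation of sparse signal detection \cite{Ba}.

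Section \ref{sec2} constructs the estimator and proves the upper bounds. Section \ref{sec3} gives the lower bounds, and the last section concludes. The least favourable prior is constructed in the Appendix.

\section{A Minimum Distance Covariance Estimator}\label{sec2}

We begin with notation. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the trace inner product is $\langle\cdot,\cdot\rangle$, and $\sigma_j(\cdot)$ is the $j$th largest singular value. For $J\subseteq\{1,\dots,p\}$, the matrix $\Delta_J$ agrees with $\Delta$ on $J\times J$ and is zero elsewhere. For a unitarily invariant norm $\ui{\cdot}$, we write $\phi(j)$ for the norm of an orthogonal projection of rank $j$. Throughout,
\[
p\ge3,\qquad L=\log p,\qquad 1\le r\le p,\qquad R\ge1,\qquad 0\le q<1,\qquad \bar\lambda\ge3 .
\]
The constants $c,C>0$ depend only on $q$ and $\bar\lambda$, and in Section \ref{sec3} also on $\nu$. We observe independent vectors $X_1,\dots,X_n\sim N(0,\Sigma_0)$ and put $\Sigma_n=n^{-1}\sum_lX_lX_l^\top$.

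\begin{Assumption}\label{model}
$\Sigma_0=I+A$, where $0\preceq\Sigma_0\preceq\bar\lambda I$, $\mathrm{rank}(A)\le r$, and
\[
\#\{j:|A_{ij}|>t\}\le Rt^{-q}\qquad\text{for all $i$ and all }t>0.
\]
\end{Assumption}

Let $\G$ be the compact set of such matrices $A$, and let $\G^+=\{A\in\G:A\succeq0\}$. The row condition holds whenever $\sum_j|A_{ij}|^q\le R$, with $0^0=0$. For $q=0$ it says that each row has at most $R$ nonzero entries.

To each $x\ge1$ we attach a threshold $\tau$ and an effective sparsity $k$ through
\begin{equation}\label{scale}
k=R\tau^{-q},\qquad k\tau^2=\frac xn,\qquad\text{so that}\qquad \rho(x)=(k\tau)^2=\frac{kx}{n}.
\end{equation}
If $\rho(x)\le1$, then $1\le k\le n$. The function $\rho$ is a power with exponent in $(0,1]$, so it is increasing and subadditive.

A difference $\Delta$ of two members of $\G$ satisfies
\begin{equation}\label{diff}
\mathrm{rank}(\Delta)\le2r,\qquad\|\Delta\|\le\bar\lambda,\qquad\#\{j:|\Delta_{ij}|>t\}\le4Rt^{-q}.
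\end{equation}
These properties are inherited by $\Delta_J$ and by $b\Delta$ for $0\le b\le1$. Write such a matrix as $B+E$, where $B$ contains the entries larger than $\tau$ in absolute value. Integrating the last bound in (\ref{diff}) over $0<t<\tau$ gives
\begin{equation}\label{split}
\#\{j:B_{ij}\ne0\}\le4k,\qquad\sum_j|E_{ij}|\le\frac{4k\tau}{1-q},\qquad\sum_jE_{ij}^2\le8k\tau^2 .
\end{equation}
We often use Schur's bound: $\|Z\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum of $Z$.

Three known results are collected in the next lemma. They are the Hanson--Wright inequality \cite{RV}, the matrix Bernstein inequality \cite{T}, and the dual set spectral--Frobenius sparsification lemma of Boutsidis, Drineas and Magdon-Ismail \cite{BDM}.

\begin{Lemma}\label{known}
(i) If $\|\Sigma_0\|\le\bar\lambda$, then for every symmetric $M$ and every $t>0$,
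\[
\PP\{|\langle\Sigma_n-\Sigma_0,M\rangle|>t\}\le2\exp\{-cn\min(t^2/\|M\|_F^2,\ t/\|M\|)\}.
\]
(ii) Let $Z$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent and centred. If $|Z_{ij}|\le b$ and $\max_i\sum_j\E Z_{ij}^2\le v$, then $\E\|Z\|\le C(\sqrt{vL}+bL)$.

\noindent(iii) Let $v_1,\dots,v_u\in\mathbb{R}^d$ satisfy $\sum_iv_iv_i^\top=I$, and let $c_1,\dots,c_u\ge0$. There are weights $s_i\ge0$, at most $4d$ of them nonzero, such that $\sum_is_iv_iv_i^\top\succeq I/4$ and $\sum_is_ic_i\le\sum_ic_i$.
\end{Lemma}

If $4d>u$, part (iii) holds trivially with all weights equal to one. We use it to show that a low-rank matrix which is close to a sparse matrix has a short description.

\begin{Lemma}\label{entropy}
Let $d,u,\kappa$ be positive integers, and let $\mathcal D$ be a set of symmetric $u\times u$ matrices of rank at most $d$ and Frobenius norm $\delta>0$. Suppose that each member equals $B+E$, where $B$ is symmetric with at most $\kappa$ nonzero entries per row and $\|E\|_F\le\delta/1000$. If distinct members are at Frobenius distance greater than $\delta/2$, then
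\[
\log|\mathcal D|\le C\min(d,u)\{\log(eu)+\kappa\log(e+u/\kappa)\}.
\]
\end{Lemma}

\proof We may assume $d,\kappa\le u$. Put $\eta=\delta/1000$. Fix $\Delta=B+E\in\mathcal D$, and let the columns of $V$ be an orthonormal basis of its range.

Given up to four matrices $F$ with $u$ rows, apply Lemma \ref{known}(iii) to the rows of $V$ with
\[
c_i=\frac1u+\sum_{F\ne0}\frac{\|F_{i\cdot}\|^2}{\|F\|_F^2},
\]
and put $S=\mathrm{diag}(\lceil s_i\rceil^{1/2})$. Then $\sum_i\lceil s_i\rceil c_i\le10$. Hence $S$ has at most $4d$ nonzero entries, their squares are integers at most $10u$, and
\[
V^\top S^2V\succeq I/4,\qquad\|SF\|_F^2\le10\|F\|_F^2\quad\text{for each }F.
\]
Choose $S$ in this way for $B,E$. Then choose a second such diagonal matrix $T$ for $B,E,BS,ES$. Each of $BS,TB,TBS$ has at most $4d\kappa$ nonzero entries and Frobenius norm at most $20\delta$. Each of $ES,TE,TES$ has Frobenius norm at most $10\eta$.

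The code of $\Delta$ records $S$, $T$ and the supports of $BS,TB,TBS$. For each of these three matrices it also records a nearest point in a fixed $\eta$-net of the ball of radius $20\delta$ on that support. The number of codes is at most
\[
(10u^2+1)^{8d}\,(eu/\kappa)^{12d\kappa}\,C^{12d\kappa}.
\]
It remains to show that distinct members have distinct codes.

The matrix $X=SV(V^\top S^2V)^{-1}V^\top$ satisfies $\Delta=\Delta SX$ and $\|X\|\le2$. If $\Delta'$ has the same code, then likewise $\Delta'=YT\Delta'$ for some $Y$ with $\|Y\|\le2$. For $D=\Delta-\Delta'$ these two relations give the identity
\[
D=(DS)X+Y(TD)-Y(TDS)X .
\]
Since the codes agree, each matrix in parentheses has Frobenius norm at most $2\eta+20\eta$. Therefore $\|D\|_F\le176\eta<\delta/2$, and $\Delta=\Delta'$.\qed

We now construct the estimator. Consider the following pairs $(x,m)$, where in each line $k$ and $\tau$ are attached to $x$ by (\ref{scale}):
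\[
\begin{array}{lll}
\text{(a)}& x=L+\sqrt{rL\log(e+r/L)}, & m=\lceil kx/L\rceil;\\[2pt]
\text{(b)}& x=L+Rn^{q/2}\log^{1-q/2}(er), & m=1;\\[2pt]
\text{(c)}& x=L, & m=\lceil kr\rceil;\\[2pt]
(\text{d}_j)& x=L^2\sqrt{r/j}, & m=\lceil k\sqrt{rj}\,\rceil,\qquad j=1,\dots,r.
\end{array}
\]
Discard the pairs with $\rho(x)>1$, and discard all $(\text{d}_j)$ if $p<n$. Every retained pair satisfies
\begin{equation}\label{adm}
\min(r,u)\,k\log(e+u/k)\le2ux\qquad\text{for all }u\ge m.
\end{equation}
To see this, note that $g(y)=\log(e+y)/y$ is decreasing. In cases (a), (c) and $(\text{d}_j)$, the left side divided by $u$ is at most $rg(x/L)$, $rg(r)$ and $rg(\sqrt{rj})$ respectively. These are at most $2x$, because $\log(e+x/L)\le2\log(e+r/L)$ in case (a), and $\log(e+r)\le2L$. In case (b) the same ratio is at most $k\log(e+r)$, while $x/k=n\tau^2\ge\log(er)$.

Each retained pair contributes finitely many test matrices.

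\medskip\noindent\emph{Tests of the first kind.} For each nonempty $K\subseteq\{1,\dots,p\}$, put
\[
\delta_K^2=8\cdot10^6\max(|K|,m)\,k\tau^2,
\]
and take a maximal subset of
\[
\big\{\delta_K\Delta_K/\|\Delta_K\|_F:\ \Delta\in\G-\G,\ \|\Delta_K\|_F\ge\delta_K\big\}
\]
whose members are at Frobenius distance greater than $\delta_K/2$.

\medskip\noindent\emph{Tests of the second kind.} These have the form $k\tau P$, where $P$ is supported on $J\times J$ and $J$ ranges over all sets of size $\min(m,p)$.
\begin{itemize}
\item For (a) and (b), take $P=vv^\top$, with $v$ in a $1/4$-net of the unit sphere of $\mathbb{R}^J$ of size at most $9^m$.
\item For $(\text{d}_j)$, consider every symmetric $B'$ on $J\times J$ with at most $C_0mL$ nonzero entries, each an integer multiple of $\tau$ bounded by $C_0p^2\tau$. Take one matrix $P=\sum_{i\le j}\pm v_iv_i^\top$, formed from orthonormal eigenvectors of $B'$ in $\mathbb{R}^J$, with $\langle B',P\rangle=\sum_{i\le j}\sigma_i(B')$. Here $C_0$ is a sufficiently large absolute constant.
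\end{itemize}

Let $\mathcal M$ be the set of all the tests. Our estimator is
\begin{equation}\label{est}
\hat\Sigma=I+\hat A,\qquad\hat A\in\underset{A'\in\G}{\mathrm{argmin}}\ \N(\Sigma_n-I-A'),\qquad\N(Z)=\max_{M\in\mathcal M}\frac{|\langle Z,M\rangle|}{\|M\|_F^2},
\end{equation}
with a measurable choice of minimizer, and with $\N=0$ if $\mathcal M$ is empty. If $A\succeq0$ is known, one may minimize over $\G^+$, and nothing below changes.

The next lemma shows that the error is small in spectral norm outside a small random set of variables.

\begin{Lemma}\label{peel}
Let Assumption \ref{model} hold and put $\Delta=\hat A-A$. There is a random variable $\xi\ge1$ with $\E\xi^2\le C$ and $\N(\Delta)\le2\xi$. Moreover, for each retained pair there is a set $J$ of size $\min(m,p)$ such that
\begin{equation}\label{core}
\|\Delta-\Delta_J\|\le C\xi k\tau,\qquad\|\Delta_J\|_F^2\le C_1\xi^2mk\tau^2,
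\end{equation}
where $C_1=128\cdot10^6$.
\end{Lemma}

\proof We first count the tests. By (\ref{split}), Lemma \ref{entropy} applies to the tests of the first kind on $K$, with $u=|K|$, $d=2r$ and $\kappa=\lfloor4k\rfloor$. By (\ref{adm}) and $x\ge L$, their number is at most $\exp\{C\max(|K|,m)x\}$. There are at most $e^{ux}$ sets $K$ of size $u$, and each of these tests has $n\|M\|_F^2\ge\max(|K|,m)x$.

For (a) and (b) there are at most $(9p)^m$ tests of the second kind, with $n\|M\|_F^2=kx\ge mL/2$. For $(\text{d}_j)$ there are at most $\exp(CmL^2)$, with $n\|M\|_F^2=jkx\ge mL^2/2$. There are at most $2p$ pairs, and $n\|M\|_F^2\ge L$ for every test. Consequently, for some constant $C_2$,
\[
\sum_{M\in\mathcal M}\exp(-C_2n\|M\|_F^2)\le1 .
\]
Every test has $\|M\|\le\bar\lambda$. Lemma \ref{known}(i) therefore gives, for $t\ge\max(1,C_2/c)$,
\[
\PP\{\N(\Sigma_n-\Sigma_0)>t\}\le2\sum_{M}\exp(-ctn\|M\|_F^2)\le2e^{C_2-ct}.
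\]
Put $\xi=1+\N(\Sigma_n-\Sigma_0)$. Then $\E\xi^2\le C$, and $\N(\Delta)\le2\xi$ by (\ref{est}).

We next claim that
\begin{equation}\label{hered}
\|\Delta_K\|_F\le4\xi\delta_K\qquad\text{for every }K.
\end{equation}
If $\|\Delta_K\|_F<\delta_K$, this is clear. Otherwise, by maximality, some test $M$ on $K$ lies within $\delta_K/2$ of $\delta_K\Delta_K/\|\Delta_K\|_F$. Then $\delta_K\|\Delta_K\|_F/2\le\langle\Delta,M\rangle\le2\xi\delta_K^2$, which proves (\ref{hered}).

Now start from $K=\{1,\dots,p\}$. While $|K|>m$, remove from $K$ an index whose row in $\Delta_K$ has the smallest Euclidean norm. By (\ref{hered}), the squared norm of that row is at most $C_1\xi^2k\tau^2$. Let $J$ be the final set. The second bound in (\ref{core}) is (\ref{hered}) with $K=J$.

Define $G$ as follows. For $i\notin J$, its $i$th row is the $i$th row of $\Delta_K$ at the moment when $i$ is removed, with the diagonal entry halved. Its other rows are zero. Then $\Delta-\Delta_J=G+G^\top$. Write $G=G'+G''$, where $G'$ keeps the positions with $|\Delta_{ij}|>\tau$. Schur's bound and (\ref{split}) give $\|G''\|\le Ck\tau$. Each column of $G'$ has at most $4k$ nonzero entries. Hence, for a unit vector $v$, the Cauchy--Schwarz inequality gives
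\[
\|G'^\top v\|^2\le4k\sum_iv_i^2\sum_jG_{ij}^2\le4C_1\xi^2k^2\tau^2 .
\]
This proves the first bound in (\ref{core}).\qed

\begin{Theorem}\label{upper}
Under Assumption \ref{model}, the estimator (\ref{est}) satisfies
\begin{align}
\E\|\hat\Sigma-\Sigma_0\|^2&\le C\rho(L)+C\min\Big\{\rho\Big(\sqrt{rL\log(e+r/L)}\Big),\ R^2\Big(\frac{\log(er)}{n}\Big)^{1-q}\Big\},\label{up1}\\
\E\|\hat\Sigma-\Sigma_0\|_F^2&\le Cr\rho(L).\label{up2}
\end{align}
The right side of (\ref{up1}) is at most $C\rho(\psi_r)\log^{1-q}(er)$, and at most $C\rho(\psi_r)$ if $r\le L$.
\end{Theorem}

\proof Consider pair (a) or (b). If it was discarded, then $\|\Delta\|^2\le\bar\lambda^2\rho(x)$ by (\ref{diff}). Otherwise, its tests of the second kind give
\[
\|\Delta_J\|\le2\max_v|v^\top\Delta v|\le4\xi k\tau,
\]
where $v$ ranges over the net on $J$. With (\ref{core}), we get $\E\|\Delta\|^2\le C\rho(x)$ in either case. Since $\rho$ is subadditive and $\rho(Rn^{q/2})=R^2n^{q-1}$, the two values of $x$ yield (\ref{up1}) and the last assertion.

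For (\ref{up2}) we use pair (c). If it was discarded, then $\|\Delta\|_F^2\le2r\bar\lambda^2\rho(L)$. Otherwise $\Delta-\Delta_J$ has rank at most $4r$ and $m\le2kr$, so
\[
\|\Delta\|_F^2\le4r\|\Delta-\Delta_J\|^2+\|\Delta_J\|_F^2\le C\xi^2r(k\tau)^2 .
\]
Taking expectations completes the proof.\qed

\begin{Remark}
The last term in (\ref{up1}) is the rate (\ref{cz}) with $\log p$ replaced by $\log(er)$. This is the kind of improvement sought in \cite{ZXLK}. It needs no relation between $r$ and $p$, but it comes with the term $\rho(L)$, which Section \ref{sec3} shows to be necessary already at rank one. For small $r$ the other term in the minimum gives a polynomial gain.
\end{Remark}

The pairs $(\text{d}_j)$ control every singular value of the error. In the next theorem, $\psi_{r/j}$ is given by (\ref{rho}) with $r/j$ in place of $r$.

\begin{Theorem}\label{allnorms}
Let Assumption \ref{model} hold and let $p\ge n$. For every unitarily invariant norm,
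\[
\E\ui{\hat\Sigma-\Sigma_0}^2\le CL^4\max_{1\le j\le r}\phi(j)^2\rho(\psi_{r/j}).
\]
\end{Theorem}

\proof We first show that
\begin{equation}\label{sv}
\sigma_j(\Delta)^2\le C\xi^2\rho\big(L^2\sqrt{r/j}\big),\qquad1\le j\le r.
\end{equation}
This is trivial if $(\text{d}_j)$ was discarded. Otherwise take $J$ from Lemma \ref{peel}, and split $\Delta_J/\xi=B+E$ as in (\ref{split}). Then $\|E\|\le Ck\tau$ and $\|B\|_F^2\le C_1mk\tau^2$.

We sparsify $B$ at random, as in \cite{AM}. Independently for $i\le l$, keep a nonzero entry $B_{il}$ with probability $\pi_{il}=\min\{1,LB_{il}^2/(k\tau^2)\}$, divide it by $\pi_{il}$, and reflect it in the diagonal. The expected number of nonzero entries is at most $C_1mL$. Since $|B_{il}|>\tau$, the change in each entry is centred, is bounded by $k\tau/L$, and has variance at most $k\tau^2/L$. Each row contains at most $4k$ such entries. By Lemma \ref{known}(ii), the expected spectral norm of the change is at most $Ck\tau$.

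By Markov's inequality, some outcome has at most $3C_1mL$ nonzero entries and lies within $Ck\tau$ of $B$. Its entries are bounded by $\max(\|B\|_F,k\tau)$, where $k\le p$ and $m\le2p^2$. Rounding them to multiples of $\tau$ changes the matrix by at most $4k\tau$ in spectral norm. We obtain one of the matrices $B'$ in the definition of the tests, and $\|\Delta_J/\xi-B'\|\le Ck\tau$. Its test $k\tau P$ gives
\[
j\sigma_j(B')\le\langle B',P\rangle\le\langle\Delta,P\rangle/\xi+Cjk\tau\le(2+C)jk\tau .
\]
Weyl's inequality and (\ref{core}) now prove (\ref{sv}).

The proof of Theorem \ref{upper} for pair (b) also gives $\|\Delta\|^2\le C\xi^2\rho(3LRn^{q/2})$. Together with (\ref{sv}), this yields $\sigma_j(\Delta)^2\le C\xi^2L^{3/2}\rho(\psi_{r/j})$. Finally, dividing the at most $2r$ nonzero singular values into dyadic groups gives
\[
\ui{\Delta}\le C\log(er)\max_{j\le r}\phi(j)\sigma_j(\Delta),
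\]
and the theorem follows.\qed

\section{Minimax Lower Bounds}\label{sec3}

In this section we show that these rates cannot be improved, apart from the logarithmic factors. The infima below are over all estimators. Fix $\nu\in(0,1)$, and let $p_0$ be a sufficiently large constant depending on $q$ and $\nu$. For positive semidefinite spikes we need one more condition.

\begin{Assumption}\label{psd}
At least one of the following holds:
\[
R\le L^{1-q},\qquad\text{or}\qquad r\le n^qL^{1-q}R^{-q/(1-q)},\qquad\text{or}\qquad r\le L .
\]
\end{Assumption}

The first alternative holds for every fixed $R$ once $p$ is large. The following lemma is proved in the Appendix.

\begin{Lemma}\label{prior}
Let $p\ge p_0$, $\rho(\psi_r)\le1$ and $p_1\ge np^\nu/2$. There is a prior on $p_1\times p_1$ matrices $A$ satisfying Assumption \ref{model} under which every estimator based on $n$ observations has
\[
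\E\|\hat A-A\|\ge c\sqrt{\rho(\psi_r)} .
\]
Under Assumption \ref{psd}, the prior can be supported on matrices $A\succeq0$. Here $L$ and $\psi_r$ are still defined in terms of $p$.
\end{Lemma}

\begin{Theorem}\label{lower}
Let $p\ge p_0$ and $1\le j\le r$. Suppose that $nj\le p^{1-\nu}$ and $\rho(\psi_{r/j})\le1$. Then, for every unitarily invariant norm,
\[
\inf_{\hat\Sigma}\sup_{A\in\G}\E\ui{\hat\Sigma-\Sigma_0}^2\ge c\,\phi(j)^2\rho(\psi_{r/j}).
\]
The same bound holds over $\G^+$ if Assumption \ref{psd} holds or if $j=r$.
\end{Theorem}

\proof Let $A$ be block diagonal with $j$ independent blocks of size $\lfloor p/j\rfloor\ge np^\nu/2$, and zero on the remaining coordinates. Draw each block from the prior of Lemma \ref{prior} with rank bound $\lfloor r/j\rfloor\ge r/(2j)$. Then $A\in\G$. In the two additional cases, Assumption \ref{psd} holds for this rank bound, so we can take $A\in\G^+$.

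Let $Z_1,\dots,Z_j$ be the diagonal blocks of $\hat\Sigma-\Sigma_0$. The data outside a block are independent of that block and its data. Hence $\E\|Z_b\|\ge c\sqrt{\rho(\psi_{r/j})}$ for each $b$. A unitarily invariant norm does not increase when off-diagonal blocks are deleted, and it is a monotone, symmetric and convex function of the singular values. Therefore
\[
\ui{\hat\Sigma-\Sigma_0}\ge\frac{\phi(j)}{j}\sum_{b=1}^j\|Z_b\| .
\]
Take expectations and apply Jensen's inequality.\qed

Combining Theorems \ref{upper}, \ref{allnorms} and \ref{lower} gives the minimax rates.

\begin{Corollary}\label{rates}
Let $p\ge p_0$.

\noindent(i) If $n\le p^{1-\nu}$ and $\rho(\psi_r)\le1$, then (\ref{main}) holds over $\G$. If also $r\le L$, the minimax squared spectral risk is of exact order $\rho(L)$.

\noindent(ii) If $nr\le p^{1-\nu}$ and $\rho(\psi_r)\le1$, the minimax risk over $\G$ in any squared unitarily invariant norm lies between $c$ and $CL^4$ times $\max_{j\le r}\phi(j)^2\rho(\psi_{r/j})$.

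\noindent(iii) Under Assumption \ref{psd}, parts (i) and (ii) also hold over $\G^+$.

\noindent(iv) If $nr\le p^{1-\nu}$ and $\rho(L)\le1$, the minimax squared Frobenius risk is of exact order $r\rho(L)$ over both $\G$ and $\G^+$.
\end{Corollary}

\begin{Remark}
In the setting of (ii), let $r\le R^2n^q$. Up to powers of $L$, the squared risk in the Schatten $s$-norm is
\[
R^{\frac2{2-q}}\;n^{-\frac{2(1-q)}{2-q}}\;r^{\max\left\{\frac2s,\ \frac{1-q}{2-q}\right\}}.
\]
Its form changes at $s=2(2-q)/(1-q)$. For smaller $s$, a least favourable matrix consists of $r$ separate rank-one blocks, as in the block examples of \cite{RSV,ZXLK}. For larger $s$, it is a single block in which many factors overlap.
\end{Remark}

\section{Conclusion}

We have found, up to logarithmic factors and under the conditions of Corollary \ref{rates}, the minimax rates for sparse covariance matrices with $r$ spikes. In spectral norm, low rank gives a polynomial improvement on the optimal sparse rate until $r$ reaches about $R^2n^q$.

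Three questions remain. First, the logarithmic gaps are not closed. Second, for $A\succeq0$ we have no matching spectral lower bound outside Assumption \ref{psd}, in particular when $q=0$ and both $R$ and $r$ are much larger than $\log p$. Third, the estimator (\ref{est}) uses $q,R,r,\bar\lambda$ and an exhaustive search. The planted clique barrier for a single sparse spike \cite{BR} suggests that a polynomial-time estimator with these rates would need a lower bound on the spikes.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{prior}}~~The prior places $h$ factors on known groups of variables. Then $m$ further variables, at unknown positions, each load weakly on $a$ randomly chosen factors. These variables cannot be located, but their loadings add up along the sum of the factors.

Let $\gamma\le1/100$ be a small constant depending on $q$ and $\nu$, and write $\psi=\psi_r$.

\medskip\noindent\emph{Step 1: parameters.} Put
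\[
w=\max\{1,\lfloor\gamma\psi/(2L)\rfloor\},\qquad x=wL .
\]
Then $\gamma\psi/4\le x\le\psi$. Attach $k,\tau$ to $x$ by (\ref{scale}), and write $\rho=\rho(x)\le1$. It suffices to prove a lower bound $c\sqrt\rho$. Note that $kwL=n\rho\le n$. In particular $n\ge2$ and $p_1\ge p^\nu$.

Suppose first that $w=1$ and $\gamma k<1$. Take $A=be_ie_i^\top$, with $i$ uniform and $b^2=\gamma L/n\ge\gamma^2\rho$. The Kullback--Leibler divergence from the model $A=0$ is at most $\gamma L$. By Fano's inequality, the position of the largest diagonal entry of $\hat A$ differs from $i$ with probability at least $1/2$. On that event $\|\hat A-A\|\ge b/2$, which settles this case.

In the remaining cases, put $a=1$ if $w=1$, and $a=w\lceil L\rceil$ if $w\ge2$. We have
\begin{equation}\label{ak}
w\le a\le\gamma k .
\end{equation}
Indeed, if $w\ge2$, then $x\le\gamma Rn^{q/2}/2$. This gives $x/k=n\tau^2\le\gamma/2$, so $a\le2x\le\gamma k$. Define
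\[
h=aw,\qquad t=\lceil\gamma k/a\rceil,\qquad m=\lfloor\gamma kw\rfloor,\qquad\varepsilon^2=\frac{\gamma k\tau^2}{a}=\frac{\gamma wL}{na}.
\]
By (\ref{ak}),
\[
at\le2\gamma k,\qquad\varepsilon/\sqrt t\le\tau,\qquad\gamma kw/2\le m\le\gamma n,\qquad ht\le2\gamma n .
\]
If $w=1$, then $h=1$. If $w\ge2$, then $2h\le4w^2L\le\psi^2/L\le r$.

\medskip\noindent\emph{Step 2: the prior.} Divide the first $ht$ variables into $h$ groups of size $t$. Let $U\in\mathbb{R}^{ht\times h}$ have the normalized indicators of these groups as its columns. Among the other variables fix $m$ disjoint cells, each of the same size $N\ge p^\nu$. Choose an index $i_b$ uniformly from cell $b$, independently for $b=1,\dots,m$, and write $\mathbf i=(i_1,\dots,i_m)$.

Divide $\{1,\dots,h\}$ into $a$ batches of size $w$. Let $S_1,\dots,S_m$ be independent sets, independent of $\mathbf i$, each formed by choosing one element uniformly and independently from every batch. Let $\mathcal E$ be the event that no element belongs to more than $k/4$ of these sets. The number of sets containing a given element is binomial with mean at most $\gamma k$. Since $h\le k^2$ and $k\ge100$, Chernoff's bound gives
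\[
\PP(\mathcal E^c)\le k^2(4e\gamma)^{k/4}\le1/2 .
\]
In the prior, the sets are conditioned on $\mathcal E$.

Let $\Theta\in\mathbb{R}^{(p_1-ht)\times h}$ have row $i_b$ equal to $\varepsilon\mathbf 1_{S_b}^\top$ for each $b$, and all other rows zero. Put
\[
A=\begin{pmatrix}\lambda UU^\top&U\Theta^\top\\ \Theta U^\top&\lambda'\Theta\Theta^\top\end{pmatrix}.
\]
There are two versions.
\begin{itemize}
\item The \emph{positive version} is used if $w=1$ or Assumption \ref{psd} holds. It has $\lambda=k\tau w^{(1-q)/q}$ and $\lambda'=1/\lambda$, where $\lambda=k\tau$ if $w=1$. Then $A\succeq0$ and $A$ has rank $h$.
\item Otherwise we use the \emph{signed version} $\lambda=\lambda'=0$, which has rank at most $2h$.
\end{itemize}

\medskip\noindent\emph{Step 3: $A$ satisfies Assumption \ref{model}.} The rank bound follows from Step 1. By Schur's bound, $\|\Theta\|^2\le\varepsilon^2ak=\gamma\rho$. This settles the spectrum in the signed version.

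In the positive version we claim that $\sqrt\rho\le\lambda\le1$. This is clear if $w=1$. If $w\ge2$, then $L<\psi=\min(\sqrt{rL},Rn^{q/2})$, so one of the first two alternatives in Assumption \ref{psd} holds. Either of them gives
\[
\psi^2\le n^qL^{2-q}R^{-q/(1-q)} .
\]
This forces $q>0$, so $\lambda$ is well defined. It also gives
\[
\lambda^{q(2-q)/(1-q)}=x^2R^{q/(1-q)}n^{-q}L^{q-2}\le1 .
\]
The nonzero eigenvalues of $A$ are those of $\lambda I+\Theta^\top\Theta/\lambda$. They lie in $[\lambda,2\lambda]$, so $I+A\preceq3I$.

Next we bound the row sums of $|A_{ij}|^q$, using $k\tau^q=R$. A row of an off-diagonal block has at most $\max(k/4,at)=k/4$ nonzero entries, each at most $\tau$. It contributes at most $R/4$.

In the positive version $\lambda^q=(k\tau)^qw^{1-q}$. A row of the upper left block contributes
\[
t(\lambda/t)^q=(tw)^{1-q}(k\tau)^q\le(2\gamma)^{1-q}R .
\]
A row of the lower right block has at most $m$ nonzero entries. They are positive, with sum at most $\varepsilon^2ak/\lambda=\gamma\rho/\lambda$. By H\"older's inequality this row contributes at most
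\[
(\gamma kw)^{1-q}(\gamma\rho/\lambda)^q=\gamma R .
\]
For small $\gamma$, every row therefore satisfies $\sum_j|A_{ij}|^q\le R$.

\medskip\noindent\emph{Step 4: the information about $\mathbf i$.} Write $X_l=(X_l',X_l'')$ according to the two blocks. The law of $X_l'$ does not depend on $\Theta$, and
\[
z_l=U^\top X_l'/(1+\lambda)\sim N\big(0,(1+\lambda)^{-1}I\big).
\]
Given $X_l'$, the vector $X_l''$ has law $N(\Theta z_l,I+\omega\Theta\Theta^\top)$, where $\omega=\lambda'-1/(1+\lambda)$. In both versions $\omega^2\le1/\rho$, so $\|\omega\Theta\Theta^\top\|\le1/2$.

Condition on $X_1',\dots,X_n'$. Let $P_\Theta$ be the law of $X_1'',\dots,X_n''$, and let $Q_\Theta$ be the Gaussian law with the same means and identity covariance. Thus $Q_0$ is standard Gaussian. For fixed $\mathbf i$, let $P$ and $Q$ be the mixtures of $P_\Theta$ and $Q_\Theta$ over the sets $S_b$. The variational inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$, with $f=\log(dQ/dQ_0)$, gives
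\begin{equation}\label{tri}
\KL(P\|Q_0)\le2\KL(P\|Q)+\log\int\Big(\frac{dQ}{dQ_0}\Big)^2dQ_0 .
\end{equation}

Before conditioning on $\mathcal E$, the overlap of two independent sets is binomial with parameters $a$ and $1/w$. Its second moment is at most $2(a/w)^2$. Conditioning at most doubles the expectation of a nonnegative variable, so by (\ref{ak}),
\[
\E\|\Theta\Theta^\top\|_F^2\le2\varepsilon^4a^2\big(m+2m^2/w^2\big)\le6\gamma^4\rho^2 .
\]
We have $y-\log(1+y)\le y^2$ for $y\ge-1/2$. By joint convexity of the divergence,
\begin{equation}\label{kl1}
\KL(P\|Q)\le\frac{n\omega^2}{2}\,\E\|\Theta\Theta^\top\|_F^2\le3\gamma^4n\rho\le6\gamma^3mL .
\end{equation}

For the last term of (\ref{tri}), note that $Q$ is at most twice the unconditioned mixture, under which the $m$ active variables are independent. Let $\theta=\varepsilon\mathbf 1_S$ and $\theta'=\varepsilon\mathbf 1_{S'}$ be two independent unconditioned rows. Then
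\[
\int\Big(\frac{dQ}{dQ_0}\Big)^2dQ_0\le4W^m,\qquad W=\E_{\theta,\theta'}\exp\Big\{\sum_{l=1}^n\langle\theta,z_l\rangle\langle\theta',z_l\rangle\Big\}.
\]
For a standard Gaussian vector $z$,
\[
\E e^{\langle\theta,z\rangle\langle\theta',z\rangle}=\big\{(1-\langle\theta,\theta'\rangle)^2-\|\theta\|^4\big\}^{-1/2}\le\exp\big\{2\langle\theta,\theta'\rangle+\|\theta\|^4\big\},
\]
because $0\le\langle\theta,\theta'\rangle\le\|\theta\|^2=\gamma wL/n\le\gamma$. Rescaling $\theta$ and $\theta'$ shows that the same upper bound holds with $z_l$ in place of $z$.

Since $w^2L\le kwL\le n$, we have $n\|\theta\|^4\le\gamma^2L$. If $w=1$, then $2n\langle\theta,\theta'\rangle=2\gamma L$. If $w\ge2$, then $n\varepsilon^2\le\gamma$, and
\[
\E e^{2n\varepsilon^2|S\cap S'|}\le\exp\Big\{\frac aw\big(e^{2n\varepsilon^2}-1\big)\Big\}\le e^{4\gamma L}.
\]
In both cases $\E\log W\le\log\E W\le5\gamma L$.

The mutual information between $\mathbf i$ and the data is at most the average of $\KL(P\|Q_0)$ over $\mathbf i$ and $X_1',\dots,X_n'$. By (\ref{tri}) and (\ref{kl1}), it is at most $6\gamma mL+\log4$.

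\medskip\noindent\emph{Step 5: the risk.} The indices $i_b$ are independent, so the mutual informations between each $i_b$ and the data also sum to at most $6\gamma mL+\log4$. Let $Z$ be the number of cells in which a given procedure misidentifies $i_b$. Fano's inequality, applied in each cell, gives
\[
\frac{\E Z}{m}\ge1-\frac{6\gamma L+\log8}{\nu L}\ge\frac12
\]
for small $\gamma$ and $p\ge p_0$.

The lower left block of $A$ maps the unit vector $U\mathbf 1/\sqrt h$ to $\Theta\mathbf 1/\sqrt h$. This vector equals $\varepsilon a/\sqrt h=\sqrt{\gamma L/n}$ at $i_1,\dots,i_m$ and is zero elsewhere. Apply the lower left block of $\hat A$ to the same unit vector, and select the largest coordinate in each cell. Each wrong selection contributes at least $\gamma L/(2n)$ to the squared Euclidean error. Since $\sqrt Z\ge Z/\sqrt m$,
\[
\E\|\hat A-A\|\ge\sqrt{\frac{\gamma L}{2n}}\ \E\sqrt Z\ge\sqrt{\frac{\gamma mL}{8n}}\ge\frac\gamma4\sqrt\rho .
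\]
This completes the proof.\qed

\end{document}
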